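\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}

\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\start}{\mathrm{start}}

\title{A show of hands: adaptive vote counting characterizes ATL models of quasi-polynomial width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Roles make \acro{atl} models small because the joint action of a coalition matters only through a few vote counts. We prove a converse. Consider a state of a concurrent game structure with $n$ agents at which no coalition has more than $w$ inequivalent joint actions; the least such $w$ is its \emph{width}. We show that $O(\log^4 w\,\log^2(nw))$ adaptively chosen vote counts determine the joint action of any given coalition up to equivalence. One procedure serves all coalitions, and no symmetry among agents is assumed. Hence the width is quasi-polynomial in $n$ exactly when polylogarithmically many adaptive counts suffice. Adaptivity is necessary: there are states of linear width whose transitions cannot be computed by adding up the agents' contributions in any commutative monoid with fewer than $2^{\sqrt{n/2}}$ elements.
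\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\acro{atl}) \cite{AHK} is a standard language for stating what groups of agents can enforce. Model checking is polynomial in the number of transitions of a concurrent game structure (\acro{cgs}). That number, however, is typically exponential in the number $n$ of agents, and on compact representations the problem becomes hard \cite{JD,HLW}. Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen \cite{DKPP,PDKP} avoid this for homogeneous agents. In their structures with roles (\acro{rcgs}), a joint action matters only through its \emph{profile}, which records how many agents of each role vote for each action. With roles and actions fixed, every coalition has polynomially many profiles, and the model checker can run through all of them. They also hypothesize a converse: that the large systems which are manageable in \acro{atl} mostly owe this to homogeneity \cite[Sect.~4.1]{DKPP}.

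We study this hypothesis for the property on which their algorithm relies. Call two joint actions of a coalition \emph{equivalent} if they lead to the same state whatever the other agents do. The \emph{width} of a state is the largest number of inequivalent joint actions that any coalition has there. A model checker that lists all joint actions up to equivalence needs lists this long, however the model is represented. Small width is much more general than having few roles. Weighted voting and priority rules can have polynomial width even though no two agents are interchangeable. The question is whether small width can come from anything other than counting votes.

For width bounded by a constant, an answer is given by a theorem of Szegedy \cite{Sze}: the outcome is obtained by adding up the agents' contributions in a commutative monoid of bounded size. This does not cover even majority voting, whose width grows with $n$, and we know of no earlier structure theorem for polynomial width. We show that the direct extension is false. There are states of width $O(n)$ for which the monoid must have at least $2^{\sqrt{n/2}}$ elements (Theorem~\ref{thm:static}).

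Our main result is that vote counting does account for small width, up to a quasi-polynomial loss, once each count may depend on the results of the earlier ones (Theorem~\ref{thm:main}). At any state of width $w$, we can ask $O(\log^4 w\,\log^2(nw))$ questions of the form ``did anyone make one of these choices?''. The answers reveal the actions of a few agents and rule out some actions of the others. The remaining agents then behave as a single role: their remaining actions can be read as approval ballots on $O(\log w\,\log(nw))$ issues, and only the number of approvals of each issue matters. The procedure is the same for all coalitions, and the bounds do not depend on the number of actions or states. The result concerns width only; we do not claim that small width is the only possible reason for model checking to be tractable.

Section~\ref{sec:polls} defines width and adaptive counting, and Section~\ref{sec:equiv} proves the main theorem. Section~\ref{sec:size} gives the lower bound and the algorithmic consequences. Section~\ref{sec:concl} discusses related work.

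\section{Poll-based profiles for ATL}
\label{sec:polls}

A \acro{cgs} has agents $[n]=\{1,\dots,n\}$ and a finite set $Q$ of states labelled with propositions. At each state, every agent $i$ has a finite non-empty set $X_i$ of actions, and a function $\delta:\prod_i X_i\to Q$ gives the next state. We work at one state at a time and leave it out of the notation. Logarithms are to base~2.

A \emph{choice} is a pair $(i,a)$ with $a\in X_i$. A \emph{joint action} of a coalition $A\subseteq[n]$ is a set $x$ consisting of one choice $(i,x_i)$ for each $i\in A$. It is \emph{complete} if $A=[n]$. We write $xz$ for the union of joint actions of disjoint coalitions, and $\bar A$ for $[n]\setminus A$.

The standard algorithm for \acro{atl} \cite{AHK} consults $\delta$ only through one question, called \emph{enforce} in \cite{DKPP}: given $A$ and $Q'\subseteq Q$, does $A$ have a joint action $x$ such that $\delta(xz)\in Q'$ for all joint actions $z$ of $\bar A$? We need nothing else from the logic.

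\subsection{The Width of a State}

\begin{definition}
Joint actions $x,y$ of the same coalition $A$ are \emph{equivalent}, written $x\sim y$, if $\delta(xz)=\delta(yz)$ for every joint action $z$ of $\bar A$. The \emph{width} of the state is the maximum, over all $A\subseteq[n]$, of the number of equivalence classes of joint actions of $A$.
\end{definition}

Equivalent parts can be substituted for each other. If $x,y$ are joint actions of $A$, and $z$ is a joint action of any coalition disjoint from $A$, then
\begin{equation}\label{eq:sub}
x\sim y\quad\text{implies}\quad xz\sim yz .
\end{equation}

\begin{example}\label{ex:trains}
In an \acro{rcgs}, joint actions of $A$ with the same profile are equivalent. With $r$ roles and at most $a$ actions per role, the width is at most $(n+1)^{ra}$.

Now let $n$ trains each wait (action $0$) or request a tunnel (action $1$). Suppose train $i$ has length $i$, and the next state records the total length of the requesting trains. The width is then at most $n(n+1)/2+1$. Suppose instead that the next state records the highest-numbered requesting train, if any. The width is then at most $n+1$. In both cases no two trains are interchangeable, so an \acro{rcgs} with this transition function has $n$ roles and $2^n$ complete profiles.
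\end{example}

\begin{example}\label{ex:yard}
A \emph{yard} has $m$ lines, each with $2m$ trains in positions $1,\dots,2m$, so $n=2m^2$. Each train waits or requests. If there is at least one request and all requests come from the same line $r$, the next state is $(r,p)$. Here $p$ is the largest position of a waiting train on line $r$, or $0$ if there is none. In all other cases the next state is $\bot$.

A coalition has only one joint action without requests. Its joint actions with requests from two different lines are all equivalent. Any other joint action is determined up to equivalence by the requesting line and the last waiting member of the coalition on that line. So the width is at most $2+m(2m+1)=n+m+2$.
\end{example}

\subsection{Polling Trees}

\begin{definition}
Let $P$ be a set of choices and $x$ a joint action of any coalition. The \emph{count} of $P$ returns $|x\cap P|$. The \emph{test} of $P$ returns only whether $x\cap P$ is empty. A \emph{poll} is a count or a test.

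A \emph{polling tree} is a finite rooted tree whose inner nodes are labelled with polls and have one child for each result. The \emph{profile} of $x$ is the leaf that $x$ reaches. The tree is \emph{sound} if, for every coalition $A$, any two joint actions of $A$ with the same profile are equivalent.
\end{definition}

A count is a show of hands. Each agent reads off from her own action whether to raise her hand, and only the number of hands is recorded. Agents outside the coalition never raise theirs. The tree describes a single transition, so the agents do not act again between polls.

An \acro{rcgs} gives a sound tree that makes one count for each role and action, the same on every branch. In the first tunnel of Example~\ref{ex:trains}, it suffices to count, for each binary digit, the requesting trains whose length has a one in that digit. In the second, binary search with tests finds the highest request. In the yard we search for a request, test for requests on the other lines, and then search for the last waiting train on the requesting line. These last three trees have depth $O(\log n)$.

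\section{Equivalence between small width and shallow polling}
\label{sec:equiv}

In this section we construct a shallow sound tree from a bound on the width alone. We first find small groups of agents that can compensate for a change in another agent's action. A few of these groups then provide a common scale on which all remaining actions are measured. Finally, we use the other groups to transform any joint action into any other with the same totals, without leaving its equivalence class.

Fix a state of width at most $w$, where $w\ge2$, and put
\[
k=8\lceil\log w\rceil,\qquad L=\lceil\log(nw)\rceil .
\]
Each agent has at most $w$ inequivalent actions. By (\ref{eq:sub}) we may keep one representative of each class, and let every poll treat an action as it treats its representative. So we assume $|X_i|\le w$, and there are at most $2^L$ choices.

We describe the tree as a procedure that examines an unknown joint action $x$ of an unknown coalition. Whenever the procedure has several options, it follows a fixed rule that depends only on the results so far. A \emph{search} of a set $P$ of choices either establishes that $x\cap P=\emptyset$ or returns an element of $x\cap P$. By repeated halving, a search takes at most $L+1$ tests.

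\begin{definition}
A \emph{change} is a triple $(i,a,b)$ with distinct $a,b\in X_i$. Its \emph{source} is $(i,a)$, its \emph{target} is $(i,b)$, and its \emph{reverse} is $(i,b,a)$.

A \emph{block} $\beta$ is a sequence of $k$ changes of $k$ distinct agents. A \emph{setting} of $\beta$ is a joint action of these agents that takes from each change either the source or the target. The setting consisting of all the sources is $\start(\beta)$.

The block $\beta$ \emph{absorbs} the change $(i,a,b)$ if $i$ is not an agent of $\beta$ and there is a setting $z$ of $\beta$ with
\[
\start(\beta)\,(i,a)\;\sim\;z\,(i,b).
\]
\end{definition}

Call a probability distribution $\mu$ on changes \emph{spread} if the changes of each single agent have total mass at most $1/(4k^2)$. Let $\tilde\mu$ be the distribution obtained by drawing from $\mu$ and reversing the result with probability $1/2$. The first lemma says that a random block absorbs a random change with good probability.

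\begin{lemma}\label{lem:random}
Let $\mu$ be spread. Draw $c$ from $\mu$ and $c_1,\dots,c_k$ from $\tilde\mu$, independently. With probability at least $1/2$, the sequence $(c_1,\dots,c_k)$ is a block that absorbs $c$.
\end{lemma}

\begin{proof}
Independently draw changes $e_0,\dots,e_k$ from $\mu$ and uniform bits $u_0,\dots,u_k$. Let $E$ be the event that the $k+1$ changes belong to distinct agents. Since $\mu$ is spread, $E$ fails with probability at most $\binom{k+1}{2}/(4k^2)\le1/4$.

Fix $e_0,\dots,e_k$ satisfying $E$. Each $u\in\{0,1\}^{k+1}$ names a joint action of these agents, which takes the source of $e_j$ if $u_j=0$ and its target otherwise. So $\sim$ divides the cube $\{0,1\}^{k+1}$ into at most $w$ classes. Call position $j$ \emph{frozen} at $u$ if all members of the class of $u$ agree in position $j$, and let $t(u)$ be the number of frozen positions. A class with $t$ frozen positions has at most $2^{k+1-t}$ members, so each class contributes at most $1$ to the expectation of $2^{t(u)}$. Thus $\mathbb E\,2^{t(u)}\le w$, and Jensen's inequality gives $\mathbb E\,t(u)\le\log w$.

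Now let the $e_j$ vary again. The experiment is symmetric in the $k+1$ positions. Hence the probability that $E$ holds and position $0$ is frozen is at most $(\log w)/(k+1)\le1/8$. Conditioning on $u_0=0$ at most doubles this probability and does not affect that of $E$. So, given $u_0=0$, with probability at least $1/2$ the event $E$ holds and position $0$ is not frozen.

Put $c=e_0$. For $j\ge1$, let $c_j$ be $e_j$ if $u_j=0$ and its reverse otherwise. Given $u_0=0$, these changes have the distribution in the statement. If $E$ holds then $\beta=(c_1,\dots,c_k)$ is a block, and $u$ names $\start(\beta)$ together with the source of $c$. If position $0$ is not frozen, this joint action is equivalent to some setting of $\beta$ together with the target of $c$. \qed
\end{proof}

We need blocks whose start is part of $x$, and $x$ need not look random. The next lemma shows that a failure to find such a block is informative.

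\begin{lemma}\label{lem:attempt}
Let $\mu$ be spread. With at most $k$ searches we can find one of the following.
\begin{enumerate}
\item A block $\beta$ of changes in the support of $\tilde\mu$ such that $\start(\beta)\subseteq x$ and the changes absorbed by $\beta$ have $\mu$-mass at least $1/4$.
\item A set $P$ of choices such that $x\cap P=\emptyset$ and the changes with source or target in $P$ have $\mu$-mass at least $1/(4k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(c_1,\dots,c_j)$ be the probability of the event in Lemma~\ref{lem:random}, given the first $j$ changes drawn from $\tilde\mu$. Put $\theta_j=1/2-j/(4k)$. We select changes $c_1,c_2,\dots$ with sources in $x$, maintaining $\Phi(c_1,\dots,c_j)\ge\theta_j$. For $j=0$ this is Lemma~\ref{lem:random}.

Suppose $j<k$ changes have been selected. Call a change $c'$ in the support of $\tilde\mu$ \emph{good} if $\Phi(c_1,\dots,c_j,c')\ge\theta_{j+1}$, and let $G$ be the set of good changes. Averaging over $c'$ and using $\Phi\le1$, we get
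\[
\theta_j\le\Phi(c_1,\dots,c_j)\le\tilde\mu(G)+\theta_{j+1},
\]
so $\tilde\mu(G)\ge1/(4k)$. Search the set $P$ of sources of good changes. If the search returns a choice, let $c_{j+1}$ be a good change with that source. Otherwise we have the second outcome. Indeed, the set of changes with source or target in $P$ contains $G$, and since it is closed under reversal it has the same mass under $\mu$ and $\tilde\mu$.

If all $k$ searches succeed, then $\Phi(c_1,\dots,c_k)\ge1/4$. In particular $(c_1,\dots,c_k)$ is a block, and we have the first outcome. \qed
\end{proof}

The procedure keeps a growing set of \emph{inspected} agents and a shrinking set of \emph{live} choices. Initially no agent is inspected and all choices are live. A change is live if both its source and its target are. We maintain two invariants.
\begin{description}
\item[(I1)] For each inspected agent, the results so far determine her choice in $x$, or determine that she has none.
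\item[(I2)] Inspected agents have no live choices. Every choice in $x$ of an uninspected agent is live.
\end{description}

\begin{lemma}\label{lem:blocks}
Let $R\ge1$ be an integer. Using at most $9k^2(R+2L)$ searches and preserving the invariants, we can find at most $8(R+2L)$ blocks such that:
\begin{enumerate}
\item the blocks have pairwise disjoint sets of agents, and consist of changes that were live at the outset;
\item the start of each block is contained in $x$, and its agents are now inspected;
\item every change that is still live is absorbed by at least $R$ of the blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each live change the weight $2^{-h}$, where $h$ is the number of blocks found so far in this application of the lemma that absorb it. Let $W$ be the total weight of the live changes. Initially $W\le nw^2\le2^{2L}$. While $W>2^{-R}$, let $\mu$ be the distribution on live changes proportional to their weights, and take one of the following steps.
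\begin{itemize}
\item If $\mu$ is not spread, take an agent whose changes have mass above $1/(4k^2)$. Search the set of all her choices, mark her inspected, and remove her choices from the live set. This multiplies $W$ by at most $1-1/(4k^2)$.
\item If $\mu$ is spread, apply Lemma~\ref{lem:attempt}. Suppose it returns a block. The choices of its agents are known, so we mark these agents inspected and remove all their choices from the live set. The absorbed changes have their weights halved. This multiplies $W$ by at most $1-1/8$.
\item Suppose instead that it returns a set $P$. Remove $P$ from the live set, which preserves (I2) because $x\cap P=\emptyset$. This multiplies $W$ by at most $1-1/(4k)$.
\end{itemize}
The reverse of a live change is live, so a new block consists of live changes and involves no inspected agent. This gives the first two properties. At the end every live change has weight at most $2^{-R}$, which gives the third.

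The weight $W$ never increases. If a kind of step with factor $1-\varepsilon$ is taken $t\ge1$ times, then $2^{2L}e^{-\varepsilon(t-1)}>2^{-R}$. Since $\varepsilon\le1/8$, it follows that
\[
t<1+\frac{(R+2L)\ln2}{\varepsilon}\le\frac{R+2L}{\varepsilon}.
\]
So there are at most $8(R+2L)$ blocks. The number of searches is at most $(4k^2+8k+4k^2)(R+2L)$, which is at most $9k^2(R+2L)$ because $k\ge8$. \qed
\end{proof}

We can now give the whole procedure. Put $R=2k(24kL+1)$.

\paragraph{Stage 1.} Apply Lemma~\ref{lem:blocks} with this $R$. Call the resulting blocks \emph{spare}.

\paragraph{Stage 2.} Apply Lemma~\ref{lem:blocks} again, with $1$ in place of $R$. Call the set $J$ of agents of the new blocks the \emph{register}. It is disjoint from the spare blocks, and
\[
|J|\le8k(1+2L)\le24kL .
\]
Each $j\in J$ occurs in exactly one change of the new blocks. Name the action in its source $0$ and the action in its target $1$. A vector $v\in\{0,1\}^J$ then names a joint action $[v]$ of $J$, and $[\mathbf 0]\subseteq x$. The changes $(j,0,1)$ and $(j,1,0)$ were live at the end of Stage~1, so each is absorbed by at least $R$ spare blocks.

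\paragraph{Stage 3.} For each agent $i$ who still has a live choice, fix one such choice $(i,o_i)$. To each live choice $(i,a)$ we assign a \emph{ballot} $v(i,a)\in\{0,1\}^J$, with at most $k$ ones, such that
\begin{equation}\label{eq:ballot}
[\mathbf 0]\,(i,a)\;\sim\;[v(i,a)]\,(i,o_i).
\end{equation}
For $a=o_i$ take the zero vector. Otherwise the change $(i,a,o_i)$ is live, so a block from Stage~2 absorbs it. Take the setting that witnesses this, and extend it by zeros to the rest of $J$, using (\ref{eq:sub}). Finally, for each $j\in J$, count the set of live choices whose ballot has a one in position $j$.

\medskip
To prove soundness we use the Steinitz lemma, in the form due to Grinberg and Sevast'yanov \cite{GS}: \emph{finitely many vectors of norm at most $\rho$ in a $d$-dimensional real normed space, with sum zero, can be ordered so that every partial sum has norm at most $d\rho$.}

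\begin{lemma}\label{lem:sound}
The tree given by the three stages is sound.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be joint actions of $A$ with the same profile. The procedure then finds the same blocks, inspected agents, live choices and ballots for both. All agents of blocks belong to $A$, and both $x$ and $y$ contain the start of every block. By (I1), $x$ and $y$ agree on the inspected members of $A$. Let $U$ be the set of uninspected members. By (I2), their choices in $x$ and $y$ are live. For $i\in U$ put
\[
u_i=v(i,y_i)-v(i,x_i)\in\mathbb Z^J .
\]
Then $\|u_i\|_1\le2k$, and $\sum_{i\in U}u_i=\mathbf 0$ because the counts of Stage~3 agree. By the Steinitz lemma we can order $U$ so that every partial sum of the $u_i$ has $\ell_1$-norm at most $2k|J|$.

We transform $x$ into $y$ by substitutions of the form (\ref{eq:sub}). During the transformation each spare block $\beta$ carries one of three kinds of label.
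\begin{itemize}
\item It is \emph{free}, and its current setting is $\start(\beta)$.
\item It \emph{holds} $(j,+)$ for some $j\in J$, and its current setting $z$ satisfies $\start(\beta)\,(j,0)\sim z\,(j,1)$.
\item It \emph{holds} $(j,-)$ for some $j\in J$, and its current setting $z$ satisfies $\start(\beta)\,(j,1)\sim z\,(j,0)$.
\end{itemize}
Initially all spare blocks are free. The labels $(j,+)$ and $(j,-)$ will never be present together. Define the \emph{load} $s\in\mathbb Z^J$ by letting $s_j$ be the number of blocks holding $(j,+)$ minus the number holding $(j,-)$. Exactly $\|s\|_1$ spare blocks are then not free.

If $\|s\|_1<R$, we can flip any register agent $j$ while changing nothing else except one spare block. Suppose that $j$ currently plays $0$. If some block $\beta$ holds $(j,-)$, with setting $z$, replace $z\,(j,0)$ by $\start(\beta)\,(j,1)$ and label $\beta$ free. Otherwise take a free block $\beta$ that absorbs $(j,0,1)$. One exists, since at least $R$ spare blocks absorb this change. Replace $\start(\beta)\,(j,0)$ by an equivalent $z\,(j,1)$, and let $\beta$ hold $(j,+)$. In both cases $j$ now plays $1$ and $s_j$ has increased by one. Symmetrically, we can flip $j$ from $1$ to $0$, decreasing $s_j$ by one.

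Now take the agents $i\in U$ in the chosen order. Before and after each is treated, the register plays $[\mathbf 0]$. For agent $i$ we do the following.
\begin{enumerate}
\item Replace $[\mathbf 0]\,(i,x_i)$ by $[v(i,x_i)]\,(i,o_i)$, using (\ref{eq:ballot}).
\item Take the register from $[v(i,x_i)]$ to $[v(i,y_i)]$ by at most $2k$ flips. This adds $u_i$ to the load.
\item Replace $[v(i,y_i)]\,(i,o_i)$ by $[\mathbf 0]\,(i,y_i)$, using (\ref{eq:ballot}).
\end{enumerate}
Between agents, the load is a partial sum of the $u_i$. So before every flip we have $\|s\|_1<2k|J|+2k\le R$, and the flip is possible.

At the end the load is zero, so every spare block is free and back at its start. The register plays $[\mathbf 0]$, every $i\in U$ plays $y_i$, and no other agent has been touched. We have reached $y$, and hence $x\sim y$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $w\ge2$. Every state with $n$ agents and width at most $w$ has a sound polling tree with
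\[
\text{depth }\ O(\log^4w\,\log^2(nw))\qquad\text{and}\qquad 2^{O(\log^4w\,\log^2(nw))}\ \text{ leaves}.
\]
Each branch consists of tests followed by $O(\log w\,\log(nw))$ counts, and the sets counted depend only on the results of the tests. The implied constants are absolute. Conversely, a state with a sound polling tree of depth $D$ has width at most $(n+1)^D$.
\end{theorem}

\begin{proof}
The tree above is sound by Lemma~\ref{lem:sound}. Since $R=O(k^2L)$, the first two stages make $O(k^4L)$ searches, and hence $O(k^4L^2)$ tests. Stage~3 makes at most $24kL$ counts, which together have $2^{O(kL^2)}$ possible results. For the converse, a tree of depth $D$ has at most $(n+1)^D$ leaves, and by soundness no coalition has more classes than there are leaves. \qed
\end{proof}

\begin{corollary}
A family of states, indexed by the number $n$ of agents, has width $2^{(\log n)^{O(1)}}$ if and only if it has sound polling trees of depth $(\log n)^{O(1)}$. Polynomial width gives depth $O(\log^6n)$.
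\end{corollary}

\section{Model checking and the size of models}
\label{sec:size}

Transitions of homogeneous systems are often written as guards on vote counts \cite{DMG}. Theorem~\ref{thm:main} shows that every state of small width has a short description of this kind, provided the sets of choices being counted may overlap and may differ from guard to guard.

\begin{corollary}
Let a state have width at most $w\ge2$, and let $D=O(\log^4w\,\log^2(nw))$ be the depth of the tree in Theorem~\ref{thm:main}. The complete joint actions can be partitioned into at most $(n+1)^D$ sets on which $\delta$ is constant, each defined by at most $D$ equations of the form $|x\cap P|=c$.
\end{corollary}

\begin{proof}
Replace each test by the corresponding count, copying subtrees as needed, and take the sets given by the leaves. Equivalent complete joint actions have the same successor. \qed
\end{proof}

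The profiles of an \acro{rcgs} have one property that ours lack: the profile of a union of disjoint coalitions is the sum of their profiles. We now show that this property cannot be kept, even if counts are replaced by arbitrary commutative aggregation.

\begin{definition}
An \emph{additive representation} of a state assigns to each choice an element $\varphi(i,a)$ of a commutative monoid. Writing $\varphi(x)$ for the sum over the choices in $x$, we require that $\varphi(x)=\varphi(y)$ implies $\delta(x)=\delta(y)$ for complete $x,y$. Its \emph{size} is the number of distinct values $\varphi(x)$, taken over the joint actions of all coalitions.
\end{definition}

Roles, weights and priorities all give additive representations; for priorities the operation is maximum. So does any fixed list of $p$ counts that determines the successor, and its size is at most $(n+1)^p$.

\begin{theorem}\label{thm:static}
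The yard with $n=2m^2$ trains has width at most $n+m+2$, but every additive representation of it has size at least $2^m=2^{\sqrt{n/2}}$.
\end{theorem}

\begin{proof}
The width was bounded in Example~\ref{ex:yard}. Suppose $\varphi$ has size less than $2^m$. For a set $Z$ of trains and $a\in\{0,1\}$, let $\varphi_a(Z)=\sum_{i\in Z}\varphi(i,a)$. This is the value of a joint action. Let $T_r$ be the set of trains on line $r$.

There are $2^{2m}$ subsets of $T_r$ and fewer than $2^{2m}$ pairs of values. So for each $r$ there are distinct $Z_r,Z'_r\subseteq T_r$ with
\begin{equation}\label{eq:collision}
\varphi_0(Z_r)=\varphi_0(Z'_r),\qquad \varphi_1(T_r\setminus Z_r)=\varphi_1(T_r\setminus Z'_r).
\end{equation}
Put $I_r=Z_r\cap Z'_r$, and for $S\subseteq[m]$ put $I_S=\bigcup_{r\in S}I_r$. By the size bound again, there are distinct $S,S'\subseteq[m]$ with $\varphi_0(I_S)=\varphi_0(I_{S'})$. Exchanging them if necessary, fix $r\in S\setminus S'$. Let $N$ be the set of trains not on line $r$. Since $I_{S'}\subseteq N$,
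\[
\varphi_0(N)=\varphi_0(I_{S'})+\varphi_0(N\setminus I_{S'})=\varphi_0(I_r)+g,
\]
where $g=\varphi_0(I_{S\setminus\{r\}})+\varphi_0(N\setminus I_{S'})$.

Let $Y=Z_r\setminus I_r$. Let $x$ be the complete joint action in which exactly the trains in $N\cup Y$ wait. Then
\begin{align*}
\varphi(x)&=\varphi_0(N)+\varphi_0(Y)+\varphi_1(T_r\setminus Z_r)+\varphi_1(I_r)\\
&=g+\varphi_0(Z_r)+\varphi_1(T_r\setminus Z_r)+\varphi_1(I_r).
\end{align*}
Define $Y'$ and $x'$ in the same way from $Z'_r$. By (\ref{eq:collision}) we have $\varphi(x)=\varphi(x')$.

The sets $Y$ and $Y'$ are disjoint and not both empty. If one of them is all of $T_r$, the other is empty, and the two successors are $\bot$ and $(r,0)$. Otherwise the successors are $(r,p)$ and $(r,p')$ with $p\ne p'$. In either case $\delta(x)\neq\delta(x')$, a contradiction. \qed
\end{proof}

In particular, the yard needs $\Omega(\sqrt n/\log n)$ polls if they are fixed in advance, and only $O(\log n)$ if they are adaptive.

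\subsection{Model checking at small width}

Suppose that each transition function is given as an \emph{ordered decision diagram}. This is a layered deterministic automaton that reads the actions of agents $1,\dots,n$ in turn and outputs the next state. Every state of width $w$ has such a diagram with at most $w$ nodes per layer, namely the classes of joint actions of the coalitions $\{1,\dots,i\}$.

The first part of the next proposition is essentially the known reordering of decision diagrams \cite{SW}. We include it to confirm that small width makes model checking tractable. It does not use Theorem~\ref{thm:main}, which describes the structure of these models rather than speeding up this algorithm. The second part shows that the structure can be extracted from the compressed model.

\begin{proposition}
Let a \acro{cgs} be given by ordered decision diagrams, with total input size $s$, together with a bound $w\ge2$ on the width of its states.
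\begin{enumerate}
\item An \acro{atl} formula can be model checked in time polynomial in its length, $s$ and $w$.
\item The trees of Theorem~\ref{thm:main} can be constructed in time $s^{O(1)}2^{O(\log^4w\,\log^2(nw))}$.
\end{enumerate}
\end{proposition}

\begin{proof}
To decide whether $x\sim y$ for joint actions of $A$, run two copies of the diagram. On agents of $A$ give them $x$ and $y$ respectively, and on every other agent give both the same arbitrary action. The reachable pairs of nodes can be computed in polynomial time, and $x\sim y$ iff the two outputs always agree.

For the first part, build a list of class representatives for $A$ one agent at a time. Extend each current representative by each action of the next agent, and discard equivalent entries. By (\ref{eq:sub}) no class is missed, and at most $w$ entries remain after each step. With such lists for $A$ and $\bar A$, \emph{enforce} is answered by at most $w^2$ evaluations of $\delta$. The standard algorithm asks it polynomially many times.

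For the second part, the most expensive task at a node of the tree is to evaluate $\Phi$ in Lemma~\ref{lem:attempt}, once for each change. Each value is a sum over at most $(nw^2)^{k+1}$ sequences of changes, and each sequence needs at most $2^k$ equivalence checks. The weights are powers of two with exponents of absolute value $O(k^2L)$, so exact arithmetic is inexpensive. The time per node is therefore $s^{O(1)}2^{O(kL)}$, and there are $2^{O(k^4L^2)}$ nodes. \qed
\end{proof}

\section{Conclusions, related and future work}
\label{sec:concl}

We have shown that when every coalition has few inequivalent joint actions, these can be identified by a few adaptive vote counts, and that no additive scheme achieves the same in general. For tractability in the sense of small width, the hypothesis of \cite{DKPP} thus fails if homogeneity must be fixed in advance. It holds, up to a quasi-polynomial loss, if the grouping of agents and actions may depend on earlier counts.

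The closest earlier result is Szegedy's theorem on bounded width \cite{Sze}. Theorem~\ref{thm:static} shows that it has no polynomial or quasi-polynomial analogue, and Theorem~\ref{thm:main} gives a replacement. Width itself is a familiar quantity. Its logarithm is, up to rounding, the one-way communication complexity under the worst partition of the inputs. In social choice it corresponds to the compilation complexity of a voting rule, introduced by Chevaleyre, Lang, Maudet and Ravilly-Abadie \cite{CLMR}, maximized over subelectorates. Our proof uses nothing about the range of $\delta$, so it applies equally to arbitrary voting rules and to stochastic transition functions.

Two related results turn general algorithms into linear measurements. Li, Nguyen and Woodruff \cite{LNW} do so for turnstile streams, and Hatami, Hosseini and Lovett \cite{HHL} for protocols computing XOR functions. There the function is assumed to depend on a sum in a given group. Here no addition is given, and the proof has to construct one.

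The proof borrows several ideas. Setting aside small flexible structures is the absorbing method of R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS}. The alternative in Lemma~\ref{lem:attempt}, between finding a good element and excluding many, follows the container method of Kleitman and Winston \cite{KW}. Lemma~\ref{lem:blocks} uses multiplicative reweighting \cite{LW}. The Steinitz lemma keeps partial sums small, as it does in the work of Eisenbrand and Weismantel on integer programming \cite{EW}.

Two questions remain. First, we have not optimized the exponents. For polynomial width the worst-case depth is $O(\log^6 n)$, and we do not know its true order. Second, a polling tree of depth $D$ lets any coalition and its complement compute the next state by exchanging $O(D\log n)$ bits. We have derived such trees from short \emph{one-way} messages across every partition. We do not know whether short \emph{interactive} protocols across every partition already give a shallow polling tree that computes the next state.

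\end{document}
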